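# A Short Convergence Proof for Safe Sequential QCQP via a Single Barrier Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the $O(1/k)$ convergence theorems of Wang and Fazlyab for the Safe Sequential QCQP algorithm (SS-QCQP) and its active-set variant (SS-QCQP-AS). One argument covers both methods and recovers the original constants. It rests on the observation that the Armijo test, the constraints kept in the subproblem, and the constraints left out of it all obey the same barrier inequality. The argument uses no Lagrange multipliers, no strict feasibility, and no constraint qualification. We also show that the best-iterate rate of SS-QCQP-AS persists when the feasible set is unbounded.

## I. INTRODUCTION

A solver running inside a control loop may be stopped before it converges. It should therefore offer *anytime feasibility*, so that every iterate can be used, and *monotonic descent*, so that further computation never hurts.

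Wang and Fazlyab [1] obtain both properties with SS-QCQP, which computes a direction from a convex quadratically constrained quadratic program (QCQP) and backtracks along it. Their main result [1, Thm. 3] bounds the smallest squared direction norm after $k$ iterations by $O(1/k)$. A companion result [1, Thm. 5] does the same when only the nearly active constraints enter the QCQP.

Their proof constructs a strictly feasible point of the QCQP, invokes strong duality, and extracts descent from the Karush–Kuhn–Tucker (KKT) system. It then bounds the step size by separate calculations for the objective, the retained constraints, and the omitted constraints. We show that the duality argument can be removed and that one calculation can replace the three.

*Our Contribution:* (1) We prove [1, Thms. 3 and 5] together, with the same constants and without the Mangasarian–Fromovitz constraint qualification (MFCQ). The whole proof consists of Lemmas 1 and 2 and Theorem 1. (2) We recover the remaining theorems of [1], on stationarity and on the continuous-time dynamics, in a few lines each. (3) By a separate counting argument, we remove the compactness assumption from the best-iterate rate of SS-QCQP-AS.

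### A. Related Work

*1) QCQP Methods:* The closest analyses are [1], its single-constraint predecessor [2], the robust safe gradient flow [3], and the extension to inexact gradients [4]. All four derive descent from Slater's condition and the multipliers of the subproblem, although [2] also notes that its direction is a projection onto a ball. Our Lemma 2 is the feasibility calculation of [2, Lem. 1] and [1, Lem. 3], stated for an arbitrary function. Our addition is that no other step-size calculation is needed.

*2) First-Order Methods:* Lemma 1 is the classical projection inequality behind the gradient projection method [5]. Comparing a subproblem's solution with the current iterate is likewise standard for moving balls and sequential convex programming methods [6], [7]. Treating the objective as one more constraint goes back to feasible direction methods such as [8]. The fact that a barrier constraint with a suitable gain is slack away from the boundary is also known; see, e.g., [9]. We are not aware of an earlier analysis of SS-QCQP that combines these ideas, or of an earlier version of Theorem 2.

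### B. Notation

We write $\|\cdot\|$ for the Euclidean norm and $[m]$ for $\{1,\dots,m\}$. A positive number divided by zero is read as $+\infty$.

## II. BACKGROUND AND PROBLEM STATEMENT

### A. Problem Setup and Assumptions

For $f,g_1,\dots,g_m:\mathbb{R}^n\to\mathbb{R}$, the problem of interest is

$$
\min_x\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i\in[m]. \tag{OPT}
$$

Let $\mathcal F$ be its feasible set and let $f^\star=\inf_{\mathcal F}f$. A function $h$ is *$L$-smooth* if $\nabla h$ is $L$-Lipschitz. Integrating $\nabla h$ along a segment then gives

$$
h(x+tu)\le h(x)+t\nabla h(x)^\top u+\tfrac{L}{2}t^2\|u\|^2 . \tag{1}
$$

**Assumption 1.** The function $f$ is $L_f$-smooth, each $g_i$ is $L_i$-smooth, $\mathcal F\ne\emptyset$, and $f^\star>-\infty$.

This assumption is in force throughout. It is [1, Assumption 1] with MFCQ and attainment of the infimum removed.

### B. The Algorithms

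Fix $\alpha,\underline w,\delta>0$ and $\beta,\gamma\in(0,1)$. Starting from $x^{(0)}\in\mathcal F$, the methods of [1] perform the following steps at $x=x^{(k)}$.

1. Choose weights $w_i\ge\underline w$ and a set $\mathcal A\subseteq[m]$ that contains every $i$ with $g_i(x)\ge-\delta$. Both choices may change with $k$.

2. Let $u=u^{(k)}$ solve
$$
\min_v\ \tfrac12\|v+\nabla f(x)\|^2\quad\text{s.t.}\quad \nabla g_i(x)^\top v+\alpha g_i(x)+w_i\|v\|^2\le0,\quad i\in\mathcal A. \tag{2}
$$

3. Let $t^{(k)}$ be the first $t$ in the sequence $1,\beta,\beta^2,\dots$ for which
$$
f(x+tu)\le f(x)+\gamma t\nabla f(x)^\top u\qquad\text{and}\qquad g_i(x+tu)\le0\quad\forall i\in[m]. \tag{3}
$$

4. Set $x^{(k+1)}=x+t^{(k)}u$.

The general scheme is SS-QCQP-AS, and SS-QCQP is the case in which $\mathcal A=[m]$ at every iteration. We omit the stopping test $\|u\|\le\epsilon$, since it only truncates the sequence.

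## III. A UNIFIED ANALYSIS OF SAFE SEQUENTIAL QCQP

### A. Properties of the Search Direction

We first show that the direction satisfies, for the objective, an inequality of the same form as the constraints in (2).

**Lemma 1 (Descent).** *For $x\in\mathcal F$, problem (2) has a unique solution $u$, and*

$$
\nabla f(x)^\top u+\|u\|^2\le0. \tag{4}
$$

*In particular, $\|u\|\le\|\nabla f(x)\|$.*

*Proof.* The feasible set of (2) is closed and convex, and it contains $0$ because $x\in\mathcal F$. It therefore has a unique point $u$ nearest to $-\nabla f(x)$, and it contains $su$ for all $s\in[0,1]$. Thus $s\mapsto\frac12\|su+\nabla f(x)\|^2$ is minimized over $[0,1]$ at $s=1$. Its derivative there is nonpositive, which is (4). The last claim follows by Cauchy–Schwarz. ∎

### B. Safeguarded Step Sizes

Any inequality of this form certifies an interval of safe steps.

**Lemma 2 (Barrier Step).** *Let $h$ be $L$-smooth, let $h(x)\le0$, and suppose that*

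$$
\nabla h(x)^\top u+a\,h(x)+b\|u\|^2\le0. \tag{5}
$$

*Then $h(x+tu)\le0$ for every $t\ge0$ with $at\le1$ and $Lt\le2b$.*

*Proof.* By (1) and (5), $\;h(x+tu)\le(1-at)\,h(x)+t\left(\tfrac{Lt}{2}-b\right)\|u\|^2\le0$. ∎

### C. Convergence Analysis

Define

$$
t_0=\min\left\{\frac{2(1-\gamma)}{L_f},\ \frac1\alpha,\ \frac{2\underline w}{\max_i L_i}\right\}.
$$

When $\mathcal F$ is compact, continuity provides a constant $M>0$ such that

$$
\|\nabla g_i(x)\|\,\|\nabla f(x)\|+\tfrac{L_i}{2}\|\nabla f(x)\|^2\le M\qquad\forall x\in\mathcal F,\ i\in[m]. \tag{6}
$$

**Theorem 1 (Convergence of SS-QCQP and SS-QCQP-AS).** *For SS-QCQP, set $\underline t=t_0$. For SS-QCQP-AS, assume that $\mathcal F$ is compact and set $\underline t=\min\{t_0,\ \delta/M,\ 1\}$. In both cases, let $\hat t=\min\{1,\beta\underline t\}$. Then every line search terminates with $t^{(k)}\ge\hat t$, every iterate is feasible, and for all $k\ge0$,*

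$$
\min_{0\le j\le k}\|u^{(j)}\|^2\ \le\ \frac1{k+1}\sum_{j=0}^k\|u^{(j)}\|^2\ \le\ \frac{f(x^{(0)})-f^\star}{\gamma\,\hat t\,(k+1)}. \tag{7}
$$

*Proof.* Suppose $x=x^{(k)}\in\mathcal F$, and let $u=u^{(k)}$. Put

$$
g_0(y)=f(y)-f(x)-\gamma\nabla f(x)^\top(y-x).
$$

Then (3) says exactly that $g_i(x+tu)\le0$ for $i=0,1,\dots,m$. Each of these functions is nonpositive at $x$ and satisfies (5) with the following constants.

| Function $h$ | $L$ | $a$ | $b$ | Lemma 2 covers every $t\ge0$ up to |
|---|---|---|---|---|
| $g_0$ | $L_f$ | $0$ | $1-\gamma$ | $2(1-\gamma)/L_f$ |
| $g_i,\ i\in\mathcal A$ | $L_i$ | $\alpha$ | $\underline w$ | $\min\{1/\alpha,\ 2\underline w/L_i\}$ |
| $g_i,\ i\in[m]\setminus\mathcal A$ | $L_i$ | $M/\delta$ | $L_i/2$ | $\min\{\delta/M,\ 1\}$ |

The first row is (4) multiplied by $1-\gamma$, since $\nabla g_0(x)=(1-\gamma)\nabla f(x)$. The second is the constraint in (2), together with $w_i\ge\underline w$. The third arises only for SS-QCQP-AS, where $\|u\|\le\|\nabla f(x)\|$, (6), and $g_i(x)<-\delta$ give

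$$
\nabla g_i(x)^\top u+\tfrac{L_i}{2}\|u\|^2\le M\le-\tfrac{M}{\delta}\,g_i(x). \tag{8}
$$

Hence (3) holds for all $t\in[0,\underline t]$. The line search therefore terminates, and either $t^{(k)}=1$ or the rejected trial $t^{(k)}/\beta$ exceeds $\underline t$. Thus $t^{(k)}\ge\hat t$ and $x^{(k+1)}\in\mathcal F$, and by induction this holds for every $k$.

By (3) and (4), iteration $j$ lowers $f$ by at least $\gamma t^{(j)}\|u^{(j)}\|^2$. Summing over $j$ gives

$$
\gamma\sum_{j=0}^k t^{(j)}\|u^{(j)}\|^2\le f(x^{(0)})-f(x^{(k+1)})\le f(x^{(0)})-f^\star, \tag{9}
$$

and (7) follows from $t^{(j)}\ge\hat t$. ∎

**Remark 1 (Comparison with [1]).** The two cases of Theorem 1 give [1, Thm. 3] and [1, Thm. 5], with identical expressions for $\underline t$. The latter theorem asserts only that some $M$ exists, while (6) specifies one in terms of the problem data alone. We use $M$ only through (8), so the constant chosen in the proof of [1, Lem. 5] is admissible as well.

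Lemma 1 replaces the construction of a Slater point and the multiplier calculations in [1, Lem. 1, Thms. 1 and 4]. The first row of the table replaces the separate Armijo estimate in [1, Lem. 3]. Line (8) replaces the enclosing-ball, quadratic-root, and mean-value arguments of [1, Lems. 4 and 5].

### D. Stationarity and Continuous-Time Dynamics

The two results below are not needed for Theorem 1. Together with Lemma 1, they recover [1, Thms. 1, 2, and 4].

For $x\in\mathcal F$, let $\mathcal I(x)=\{i\in[m]:g_i(x)=0\}$, and note that $\mathcal I(x)\subseteq\mathcal A$. The point $x$ is *stationary* if $\nabla f(x)+\sum_{i\in\mathcal I(x)}\lambda_i\nabla g_i(x)=0$ for some $\lambda_i\ge0$. *MFCQ* holds at $x$ if some $d$ satisfies $\nabla g_i(x)^\top d<0$ for all $i\in\mathcal I(x)$. We use the classical KKT theorem [10]: a local minimizer of a continuously differentiable inequality-constrained program is stationary if MFCQ holds there.

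**Proposition 1 (Stationarity).** *Let $x\in\mathcal F$ and let $u$ solve (2). If $x$ is stationary, then $u=0$. The converse holds if MFCQ holds at $x$.*

*Proof.* If $x$ is stationary, then (4) and the constraints in (2) give

$$
\|u\|^2\le-\nabla f(x)^\top u=\sum_{i\in\mathcal I(x)}\lambda_i\nabla g_i(x)^\top u\le0.
$$

Conversely, suppose $u=0$. At $v=0$, problem (2) has objective gradient $\nabla f(x)$, active set $\mathcal I(x)$, and constraint gradients $\nabla g_i(x)$. MFCQ and stationarity for (2) at $0$ are therefore the same conditions as for (OPT) at $x$. Applying the KKT theorem to (2) finishes the proof. ∎

Now take $\mathcal A=[m]$, fix the weights, and write $u(x)$ for the solution of (2) at any $x$ where (2) is feasible.

**Proposition 2 (Continuous Time).** *Let $x(\cdot)$ be any locally absolutely continuous solution of $\dot x=u(x)$ with $x(0)\in\mathcal F$. For every $t\ge0$ in its interval of existence,*

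$$
x(t)\in\mathcal F\qquad\text{and}\qquad\int_0^t\|u(x(s))\|^2\,ds\le f(x(0))-f^\star .
$$

*Proof.* The constraints in (2) give $\frac{d}{dt}\big(e^{\alpha t}g_i(x(t))\big)\le0$ almost everywhere, so $x(t)\in\mathcal F$. Then (4) gives $\frac{d}{dt}f(x(t))\le-\|u(x(t))\|^2$ almost everywhere, and integrating yields the bound. ∎

## IV. ACTIVE SETS WITHOUT COMPACTNESS

If $\mathcal F$ is unbounded, a constant satisfying (6) need not exist. We can still bound the number of short steps, because constraint gradients grow at most linearly with the distance traveled. Set

$$
D=\frac{f(x^{(0)})-f^\star}{\gamma},\qquad G=\max_{i\in[m]}\|\nabla g_i(x^{(0)})\|,\qquad \bar L=\max_{i\in[m]}L_i,\qquad \tau=\min\{1,\beta t_0\}.
$$

**Theorem 2 (Unbounded Feasible Sets).** *Under Assumption 1 alone, every line search of SS-QCQP-AS terminates, every iterate is feasible, and for all $k\ge0$,*

$$
\min_{0\le j\le k}\|u^{(j)}\|^2\le\frac{D}{k+1}\left(\frac1\tau+\frac{G\|\nabla f(x^{(0)})\|+\bar LD/2}{\beta^2\delta}\right).
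$$

*Proof.* The first two rows of the table do not use compactness, so a trial step $t\le t_0$ can be rejected only by an omitted constraint. Omitted constraints are strictly negative at the current iterate. By continuity, every line search terminates, so the iterates are feasible and (9) holds.

Let $\rho=\min_{j\le k}\|u^{(j)}\|$. We may assume $\rho>0$. Let $s_j=t^{(j)}\|u^{(j)}\|$ be the length of step $j$, and let $S_j=\sum_{l<j}s_l$. By (9), $S_{k+1}\le D/\rho$. We count the indices $j\le k$ in two groups.

*Case 1: $t^{(j)}\ge\tau$.* By (9), there are at most $D/(\tau\rho^2)$ such indices.

*Case 2: $t^{(j)}<\tau$.* The step $t^{(j)}/\beta<t_0$ was tried and rejected, so it violated some omitted constraint $i$. For this constraint, $g_i(x^{(j)})<-\delta$ and $\|\nabla g_i(x^{(j)})\|\le G+\bar LS_j$. Hence (1) gives

$$
\delta<(G+\bar LS_j)\frac{s_j}{\beta}+\frac{\bar Ls_j^2}{2\beta^2}\le\frac{\phi(S_{j+1})-\phi(S_j)}{\beta^2},\qquad\text{where }\phi(S)=GS+\tfrac{\bar L}{2}S^2 .
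$$

Since $\phi$ is nondecreasing on $[0,\infty)$ and $\phi(0)=0$, there are at most $\phi(D/\rho)/(\beta^2\delta)$ such indices.

Adding the two counts and multiplying by $\rho^2$ gives

$$
(k+1)\rho^2\le\frac D\tau+\frac{GD\rho+\bar LD^2/2}{\beta^2\delta}.
$$

The claim follows because $\rho\le\|u^{(0)}\|\le\|\nabla f(x^{(0)})\|$ by Lemma 1. ∎

Unlike Theorem 1, this result bounds only the best iterate. It makes no claim about the average of $\|u^{(j)}\|^2$.

## V. CONCLUSION

The convergence rates of SS-QCQP and SS-QCQP-AS follow from two facts: the search direction is a projection onto a convex set containing the origin, and every line-search test obeys the barrier inequality (5). A constraint qualification enters only when a zero direction is interpreted as a KKT certificate. Compactness supplies a uniform step size for the active-set method, but its best-iterate rate holds without it.
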